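# A lower bound for every stationary point of the log-concave mixture likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a mixture of $p$ log-concave densities is fitted to $n$ independent observations from a mixture of $p\ge2$ distinct normal densities on $\mathbb R^d$ with proportional covariance matrices. We bound from below the $L_1$ distance between the true weighted components and the *nearest* stationary point of the likelihood. When $d=1$, this distance exceeds a positive constant with probability tending to one, so the likelihood equations have no consistent root. When $d\ge2$, it exceeds a negative power of $\log n$ with probability tending to one, so no root converges at a polynomial rate. Whether a consistent root exists for $d\ge2$ is left open. The bounds cover every local maximum of the likelihood, and the long-run behaviour of the log-concave EM algorithm from any starting value, including the truth. When $d=1$ and $p\ge3$, there is a neighbourhood of the true components that contains no stationary point for any data set at all.

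**Keywords:** Clustering, consistent root, convex order, EM algorithm, finite mixtures, log-concavity, martingale coupling

## 1 Introduction

The likelihood of a normal mixture is unbounded, and its use in clustering rests on a local theory. For a correctly specified mixture with distinct components, the likelihood equations have a $\sqrt n$-consistent root, and the EM algorithm finds this root when started close enough to it (Kiefer, 1978; Peters and Walker, 1978; Redner and Walker, 1984). There may also be bad local maxima (Jin et al., 2016), so the practical difficulty is to select the right one.

Chang and Walther (2007) and Eilers and Borgdorff (2007) replaced the normal components by log-concave ones. Cule, Samworth and Stewart (2008, Section 6) used their algorithm for the multidimensional log-concave maximum likelihood estimator to extend the method to $\mathbb R^d$. They observed that degenerate solutions arise, as in the normal case, and pointed to the usual remedy of trying several starting values. One would like to support this by a theorem saying that some local maximum lies near the truth.

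In this paper, we show that the normal theory does not carry over, even when the data are normal. Suppose the true mixture has $p\ge2$ distinct normal components with proportional covariance matrices, and that the correct number of components is fitted. In Section 3, we prove that with probability tending to one, every stationary point has $L_1$ error at least a constant if $d=1$, and at least a negative power of $\log n$ if $d\ge2$. No rule for initialising the algorithm, or for choosing among its limits, can do better. In Section 4, we show that for $d=1$ and $p\ge3$ the constant lower bound holds for every data set.

It is well known that log-concave mixtures need not be identifiable (Samworth, 2018, Section 10.2; Boedihardjo and Xie, 2026). This does not imply our results, since we allow the root to be chosen with knowledge of the true components. Indeed, Section 2 gives a non-identifiable example that does have a consistent root.

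The obstruction can be seen informally as follows. Each fitted component is less dispersed than the weighted sample to which it is fitted, so a convex function has at least as large a mean under the weighted sample, and usually a larger one. At a stationary point with common supports, however, the two means agree for the ratio of another fitted component to this one. For normal densities with a common covariance matrix, that ratio is convex. To make this into a proof, we must deal with the kinks in the fitted ratio and with the tails, which $L_1$ closeness does not control.

Earlier theory for log-concave mixtures addresses other questions. Hu, Wu and Yao (2016) study consistency of a constrained estimator of the mixture density. Balabdaoui and Doss (2018) obtain the rate $n^{-2/5}$ for two translates of one symmetric univariate density, and Qian, Zhang and Chen (2019) analyse a least squares version of the EM algorithm for a location parameter. We know of no previous lower bound for the stationary points of the unrestricted model. Our starting point is the convex order property of Dümbgen, Samworth and Schuhmacher (2011), which we combine with the theorem of Strassen (1965). The localisation argument is modelled on Caccioppoli inequalities for elliptic equations.

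Section 5 contains a short discussion. The published results used in the proofs are stated in Appendix A. The proof of Theorem 2 begins in Section 3, where its main construction is introduced, and all remaining arguments are in Appendix B.

## 2 Stationary points: definition, properties and examples

We absorb the mixture proportions into the components. Let $\mathcal G$ be the set of $p$-tuples $g=(g_1,\dots,g_p)$ of log-concave functions on $\mathbb R^d$ with $0<\int g_j<\infty$, with distance $\|g-\tilde g\|_1=\sum_j\int|g_j-\tilde g_j|$. Write $f=\sum_jg_j$ and $w_j=g_j/f$, and let $P_n$ be the empirical distribution of $X_1,\dots,X_n$. We consider only those $g$ with $f(X_i)>0$ for all $i$. Rescaling shows that a local maximiser of the likelihood subject to $\int f=1$ is a local maximiser of
$$\Psi(g)=P_n\log f-\int f .$$

The EM algorithm of Cule, Samworth and Stewart (2008) takes $g^{(m+1)}$ to maximise
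$$Q_m(g)=\sum_{j=1}^p\Big\{P_n\big(w_j^{(m)}\log g_j\big)-\int g_j\Big\},$$
where $0\log0=0$. We assume of the starting value that, for each $j$, the observations with $w_j^{(0)}(X_i)>0$ affinely span $\mathbb R^d$. By the weighted version of their Theorem 2, all iterates are then defined. For $m\ge1$, each $\log g_j^{(m)}$ is a *tent function*, that is, the least concave function lying above given heights in $[-\infty,\infty)$ at $X_1,\dots,X_n$.

Define
$$T_j(h)=P_n(w_jh)-\int g_jh .$$
We call $g\in\mathcal G$ *stationary* if, for every $j$,
$$T_j(h)\ge0\ \text{ for all convex Lipschitz }h,\qquad T_j(\log g_j)=0. \tag{2.1}$$
The components are linked by the identity
$$T_j(h)=T_k(hg_j/g_k), \tag{2.2}$$
which holds whenever $h$ is bounded and vanishes outside $\{g_k>0\}$.

The true weighted components $a=(a_1,\dots,a_p)$ will satisfy:

**(A1):** $p\ge2$, and $a_j$ is $\pi_j$ times the $N_d(\mu_j,\lambda_j^{-1}\Sigma)$ density. Here $\Sigma$ is positive definite, $\pi_j,\lambda_j>0$, $\sum_j\pi_j=1$, and the pairs $(\mu_j,\lambda_j)$ are distinct.

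When $d=1$, this covers every normal mixture with distinct components. Write $f_0=\sum_ja_j$ and $w_j^0=a_j/f_0$, and let $P$ have density $f_0$. We study
$$\Delta_n=\inf\{\|g-a\|_1: g\in\mathcal G\text{ is stationary}\}.$$
Relabelling preserves stationarity, so the infimum already accounts for the order of the components.

**Proposition 1.**

*(a) Every local maximiser of $\Psi$, and every fixed point of the EM algorithm, is stationary.*

*(b) Assume (A1). There exists $\epsilon_0>0$, depending only on $a$, such that for all data and every starting value,*
$$\liminf_{m\to\infty}\|g^{(m)}-a\|_1\ge\min(\Delta_n,\epsilon_0).$$

Stationary points are plentiful. Use parallel hyperplanes that avoid the data to divide them into $p$ groups, each affinely spanning $\mathbb R^d$. Let $g_j$ be the log-concave maximum likelihood estimator of the $j$th group, multiplied by the proportion of observations in that group. All the weights are then zero or one, and $g$ is a fixed point.

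For a second example, let $\hat f_n$ be the log-concave maximum likelihood estimator of the whole sample. Then $(\pi_1\hat f_n,\dots,\pi_p\hat f_n)$ is a fixed point. If all the true component densities coincide, it converges to $a$ (Cule and Samworth, 2010), although the mixture is not identifiable. Thus distinctness cannot simply be dropped from (A1).

## 3 The distance from the stationary points to the true components

**Theorem 2.** *Assume (A1), and let $X_1,\dots,X_n$ be independent with density $f_0$. There exist $c,A>0$, depending only on $a$, such that $\Delta_n\ge\epsilon_n$ on an event whose probability tends to one, where*
$$\epsilon_n=\begin{cases}c&\text{if }d=1,\\ c\,(\log n)^{-(d+2)}&\text{if }d\in\{2,3\}\text{ or }d\ge5,\\ (\log n)^{-A}&\text{if }d=4.\end{cases}$$

**First Part of Proof.** By affine equivariance, we take $\Sigma=I$ here and in the rest of the paper. Let $g$ be stationary and put $\varphi_j=\log g_j$. By (2.1) and Strassen's theorem, there is a measure $\gamma_j$ on pairs $(y,x)$, with marginals $g_j(y)\,dy$ and $w_jP_n$, under which the conditional mean of $x$ given $y$ is $y$.

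Concavity gives $\varphi_j(x)\le\varphi_j(y)+\langle\nabla\varphi_j(y),x-y\rangle$ for $\gamma_j$-almost every pair. Taking conditional means and using $T_j(\varphi_j)=0$ shows that equality holds. Hence
$$\varphi_j\text{ is affine on the segment }[y,x]\text{ for }\gamma_j\text{-almost every }(y,x). \tag{3.1}$$
Moreover, $\varphi_j(y)$ is the conditional mean of $\varphi_j(x)$. It is therefore at most the value at $y$ of the tent function with heights $\varphi_j(X_i)$, and the reverse inequality holds by concavity. So on the interior of its support, $\varphi_j$ is a minimum of finitely many affine functions.

With $\omega=(x-y)/\|x-y\|$, define a measure $\nu_j$ on positions and unit directions by
$$\nu_j(G)=\int\!\!\int_0^{\|x-y\|}(\|x-y\|-s)\,G(y+s\omega,\omega)\,ds\,d\gamma_j(y,x).$$
Put $\nu=\sum_j\nu_j$, and let $S$ be its marginal on positions. Primes will denote derivatives in the direction $\omega$.

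Suppose $h$ is Lipschitz, and is piecewise smooth with finitely many pieces on each line. Write $[h']$ for a jump of its derivative along a line. The linear term in Taylor's formula integrates to zero under $\gamma_j$, so
$$T_j(h)=\nu_j(h'')+\int\sum_{0<s<\|x-y\|}(\|x-y\|-s)\,[h'](y+s\omega)\,d\gamma_j(y,x). \tag{3.2}$$
Thus $\nu_j$ records where, and in which directions, $g_j$ is less dispersed than its weighted sample. The martingale property also gives
$$S(\mathbb R^d)=\tfrac12\sum_jT_j(\|\cdot\|^2)\le\tfrac12P_n\|\cdot\|^2. \tag{3.3}$$

Let $B(z,r)$ denote a closed ball, and set
$$t_j=\log(g_j/a_j),\qquad q=f/f_0-1,\qquad\beta=\min\Big(\frac4{d+4},\frac2d\Big).$$
The proof is completed in Appendix B by showing that:

- (i) if $\|g-a\|_1$ is small, then each $t_j$ and its gradient are small on a large ball;
- (ii) on this ball the jump terms in (3.2) are negligible, and (2.2) yields two relations between $\nu_j$ and $\nu_k$;
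- (iii) the fluctuations of $P_n-P$ satisfy upper and lower bounds on an event that does not depend on $g$;
- (iv) up to logarithmic factors when $d=4$, the mass $S(B(z,1))$ is at most of order $n^{-\beta}e^{-c\|z\|^2}$ within the large ball;
- (v) by (ii) and (iv), $\nu$ has very little mass near the origin in the direction of $\nabla\log(a_2/a_1)$, and this contradicts the lower bound in (iii).

When $d=1$, the measure $\nu_j$ corresponds to the integrated difference of distribution functions in Dümbgen and Rufibach (2009). Its total mass is a weighted form of the covariance deficit studied by Chen and Samworth (2013). Related second-order transport measures appear in Bołbotowski and Bouchitté (2024).

To interpret Theorem 2 for clustering, set $w_j=1/p$ where $f=0$ and note that
$$\|g-a\|_1\le\int|f-f_0|+\sum_jP|w_j-w_j^0| .$$
A stationary point that estimates the mixture density with error $o(\epsilon_n)$ must therefore have error at least $(1-o(1))\epsilon_n$ in the posterior probabilities of cluster membership.

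The theorem also shows that iterating can do harm. If the EM algorithm is started at $a$, then its first iterate is consistent, by the law of large numbers and the continuity of log-concave projection (Dümbgen, Samworth and Schuhmacher, 2011). Yet when $d=1$, with probability tending to one the iterates eventually leave a fixed neighbourhood of $a$ and never return.

## 4 The univariate case

The logarithm in Theorem 2 is the cost of showing that a poor fit in the tails has little effect near the origin. In one dimension, the following comparison removes this cost.

**Proposition 3.** *Assume (A1) with $d=1$. Let $x_0<x_1<x_2$ be such that no derivative $(a_k/a_j)'$, $j\ne k$, vanishes on $[x_0-1,x_2+1]$. There exist $\eta_1,H>0$, depending only on $a,x_0,x_1,x_2$, with the following property. If $g$ is stationary, and on this interval each $t_j$ is $\eta_1$-Lipschitz with $|t_j|\le\eta_1$, then*
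$$H^{-1}S([x_1,x_2])\le S([x_0,x_1])\le H\,S([x_1,x_2]).$$

With three or more components, the relations in step (ii) are overdetermined, and no assumption on the data is needed.

**Theorem 4.** *Assume (A1) with $d=1$ and $p\ge3$. There exists $\epsilon>0$, depending only on $a$, such that $\Delta_n\ge\epsilon$ for every $n$ and all $X_1,\dots,X_n\in\mathbb R$.*

In other words, the model contains an open set of mixtures that can never be returned as a local maximum of the likelihood or as a fixed point of the EM algorithm.

## 5 Concluding discussion

For normal mixtures satisfying (A1), better optimisation cannot make the unrestricted log-concave mixture likelihood recover the components at a polynomial rate. In one dimension it cannot even make it consistent. Such guarantees require a change of method, for instance early stopping, a penalty or further restrictions on the components.

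Our bounds concern the components and the posterior probabilities, and do not bound the misclassification rate. The constants depend on $a$, and may be very small when the clusters are well separated. Questions that we have not settled include:

- (i) whether $\Delta_n$ is bounded away from zero in probability when $d\ge2$;
- (ii) whether Theorem 2 holds without proportionality of the covariance matrices, which is used in step (ii);
- (iii) how many EM iterations can be run from a consistent start before accuracy is lost.

## Appendix A: Results from convex analysis and empirical process theory

*Tails.* A log-concave density is bounded by $Ce^{-c\|x\|}$ for some $c,C>0$ (Cule and Samworth, 2010, Lemma 1).

*Strassen's theorem.* Let $\alpha_1,\alpha_2$ be finite measures on $\mathbb R^d$ with finite first moments, such that $\int h\,d\alpha_1\le\int h\,d\alpha_2$ for all convex Lipschitz $h$. Then they are the marginals of a measure on pairs $(y,x)$ under which the conditional mean of $x$ given $y$ is $y$ (Strassen, 1965).

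*Entropy.* A uniformly bounded, uniformly Lipschitz class of convex functions on a cube in $\mathbb R^d$ has, for $0<\epsilon\le1$, a supremum norm $\epsilon$-net of cardinality at most $\exp(C\epsilon^{-d/2})$ (Bronshtein, 1976).

*Maximal inequality.* For $J$ functions satisfying $|h|\le b$ and $Ph^2\le r^2$,
$$\mathbb E\max_h|(P_n-P)h|\le C\big\{r\sqrt{\log(2J)/n}+b\log(2J)/n\big\}$$
(van der Vaart, 1998, Lemma 19.33).

*Variance bounds.* Let $W$ be the supremum of $(P_n-P)h$ over a class, separable in supremum norm, with $|h|\le2$ and $Ph^2\le r^2$. Then $\operatorname{Var}W\le C(r^2+\mathbb EW)/n$. Also, a statistic that changes by at most $b$ when one observation is changed has variance at most $nb^2/2$ (Boucheron, Lugosi and Massart, 2013, Chapters 11 and 3).

## Appendix B: Proofs

Throughout, $c$ and $C$ denote positive constants depending only on $a$. Given a radius $R\ge1$, we write $M$ for a quantity of the form $e^{CR^2}$. All three may change from line to line.

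### Proof of Proposition 1

(a) Replace $g_j$ by $g_je^{-sh}$, with $h$ convex and Lipschitz and $s\ge0$ small, or by $g_j^{1+s}$, with $|s|$ small. By the tail bound, these paths lie in $\mathcal G$, are continuous in $L_1$, and allow differentiation under the integral. The derivatives of $\Psi$ at $s=0$ are $-T_j(h)$ and $T_j(\log g_j)$ respectively. At a fixed point, the derivatives of $Q_m$ are the same. This gives (2.1).

(b) Step (i) below, which does not use stationarity, gives $\epsilon_0<\min_j\pi_j$ with the following property. If $\|g-a\|_1\le\epsilon_0$, then $g_j\le C$ on $B(\mu_j,1)$, and $g_j$ is smaller on the boundary of this ball than at its centre. Log-concavity then gives $g_j\le C$ everywhere.

Suppose the limit inferior is less than $\epsilon_0$. Choose a subsequence that attains it, and along which all the heights $\log g_j^{(m)}(X_i)$ converge in $[-\infty,\infty)$. At each point of the convex hull of the data, a tent function is a maximum of finitely many fixed convex combinations of its heights. The subsequence therefore converges pointwise and boundedly, on a common compact support, to some $g\in\mathcal G$.

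By Jensen's inequality, for every $\tilde g\in\mathcal G$,
$$\Psi(g^{(m+1)})-\Psi(g^{(m)})\ge Q_m(g^{(m+1)})-Q_m(g^{(m)})\ge Q_m(\tilde g)-Q_m(g^{(m)}).$$
Thus $\Psi(g^{(m)})$ is non-decreasing, which forces $f(X_i)>0$ for all $i$. It is bounded along the subsequence, so its increments tend to zero. Take $\tilde g$ to be either perturbation of $g^{(m)}$ from part (a), and pass to the limit. For $s>0$ and $|s|<1$ respectively, we obtain
$$-sP_n(w_jh)-\int g_j(e^{-sh}-1)\le0,\qquad sP_n(w_j\log g_j)-\int(g_j^{1+s}-g_j)\le0 .$$
Differentiating at zero shows that $g$ is stationary, so $\|g-a\|_1\ge\Delta_n$. $\square$

### Completion of the Proof of Theorem 2

Steps (i) and (ii) are valid for arbitrary data, any $R\ge1$ and any $0<\eta\le c$.

**Step (i).** We claim that, for a suitable $M$, the condition $\|g-a\|_1\le\eta^{d+2}/M$ implies
$$|t_j|\le\eta^2\ \text{ and }\ t_j\text{ is }\eta\text{-Lipschitz on }B(0,R+6),\text{ for every }j. \tag{B.1}$$
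Since $t_j-\lambda_j\|\cdot\|^2/2$ is concave,
$$t_j(x+y)+t_j(x-y)\le2t_j(x)+\lambda_j\|y\|^2. \tag{B.2}$$
Put $\tau=c\eta^2$, and call a point of $B(0,R+9)$ *good* if $|t_j|\le\tau$ there. At the other points of this ball, $|g_j-a_j|\ge\tau a_j/2\ge\tau e^{-CR^2}$. For a suitable $M$, their total volume is therefore less than half that of a ball of radius $\sqrt\tau$.

For $x\in B(0,R+8)$, we can choose $\|y\|\le\sqrt\tau$ with both $x\pm y$ good. Then (B.2) gives $t_j(x)\ge-C\tau$. For $x\in B(0,R+6)$, choose $\|y\|\le\sqrt\tau$ with $x+y$ good. Then
$$t_j(x)\le2t_j(x+y)-t_j(x+2y)+\lambda_j\tau\le C\tau .$$
Finally, at a point of differentiability $x\in B(0,R+6)$, we have
$$-C\tau\le t_j(x+y)-t_j(x)\le\langle\nabla t_j(x),y\rangle+\lambda_j\tau/2$$
for all $\|y\|\le\sqrt\tau$. Hence $\|\nabla t_j(x)\|\le C\sqrt\tau$. Taking the constant in $\tau$ small enough proves the claim.

From now on, $g$ is stationary and satisfies (B.1).

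**Step (ii).** Let $v\ge0$ be smooth with support in $B(0,R+5)$, and put
$$\|v\|_\eta=\sup\big(|v|+\|\nabla v\|+\eta\|\nabla^2v\|\big).$$
Write $\approx$ for equality up to an error of at most $M\eta\|v\|_\eta S(\operatorname{supp}v)$. Multiplying $v$ by $a_k/a_j$ or by $w_k^0$ increases $\|v\|_\eta$ by at most a factor $M$.

Let $t=(t_1,\dots,t_p)$. We show that, for each of the finitely many smooth functions $F$ on $\mathbb R^p$ used below,
$$T_j\big(vF(t)\big)\approx F(0)\,\nu_j(v'')+\sum_l\lambda_l\,\partial_lF(0)\,\nu_j(v). \tag{B.3}$$

Along any line in $B(0,R+6)$, we have $t_l''=\lambda_l$ except at finitely many kinks, where $[t_l']<0$. Away from the kinks, the chain rule and (B.1) give
$$\big(vF(t)\big)''=F(0)v''+v\sum_l\lambda_l\partial_lF(0)+O\big(\eta^2|v''|+\eta|v'|+\eta^2v\big). \tag{B.4}$$
Define positive measures on the interior of $B(0,R+6)$ by
$$\kappa_{jl}(v)=\int\sum_{0<s<\|x-y\|}(\|x-y\|-s)\,\big(v\,|[t_l']|\big)(y+s\omega)\,d\gamma_j(y,x).$$
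By (3.1), $\kappa_{jj}=0$. By (3.2) and (B.4), relation (B.3) holds if we add
$$-\sum_{l\ne j}\kappa_{jl}\big(v\,\partial_lF(t)\big) \tag{B.5}$$
to its right-hand side. It remains to show that $\kappa_{jk}(v)\approx0$ for $k\ne j$.

Put $U=t_j/\lambda_j-t_k/\lambda_k$. By (2.2),
$$T_j(vU)=T_k\big(v\,(a_j/a_k)\,Ue^{t_j-t_k}\big).$$
For both $F=U$ and $F=Ue^{t_j-t_k}$, we have $F(0)=0$ and $\sum_l\lambda_l\partial_lF(0)=0$. Only the terms (B.5) and the errors remain. On the left, (B.5) equals $\kappa_{jk}(v)/\lambda_k$. On the right it is non-positive, because $\partial_jF=(\lambda_j^{-1}+U)e^{t_j-t_k}>0$ for small $\eta$. Thus $\kappa_{jk}(v)\approx0$, and (B.3) follows.

Now write $b=a_k/a_j$ and $\psi=\log b$. By (2.2), $T_j(vbt_j)=T_k(vt_je^{t_j-t_k})$. Applying (B.3) to both sides gives the first relation,
$$\nu_j(vb)\approx\nu_k(v). \tag{B.6}$$
Similarly, $T_j(vb)=T_k(ve^{t_j-t_k})$ gives
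$$\nu_j\big((vb)''\big)\approx\nu_k(v'')+(\lambda_j-\lambda_k)\nu_k(v).$$
Since $\psi''=\lambda_j-\lambda_k$, expanding $(vb)''$ and using (B.6) gives the second relation,
$$\nu_j\big(b\{v''+2v'\psi'+v\psi'^2\}\big)\approx\nu_k(v''). \tag{B.7}$$

**Step (iii).** Let $K$ be a large constant if $d\ne4$, and let $K=\log^2n$ if $d=4$. Put $R=C_0\sqrt{\log K}$, where $C_0$ is chosen in step (v). The constants $c,C$ below do not depend on $K$ or $C_0$, and we take $n$ large.

Let $\mathcal Z=d^{-1/2}\mathbb Z^d\cap B(0,R+2)$, so that the balls $B(z,1)$, $z\in\mathcal Z$, cover $B(0,R+1)$. For $z\in\mathcal Z$, put
$$m_z=\sup_{B(z,2)}f_0,\qquad r_z^2=m_z(nm_z)^{-\beta}.$$
Since $1/M\le m_z\le Ce^{-c\|z\|^2}$ and $\beta<1$, we have $\min_znr_z^2\to\infty$ and $r_z^2\le Cn^{-\beta}e^{-c\|z\|^2}$.

Let $\Lambda=1+\max_j\lambda_j$. Let $\mathcal H_z$ be the class of 1-Lipschitz functions $h$ that vanish outside $B(z,2)$ and for which $h-\Lambda\|\cdot\|^2/2$ is concave. Define
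$$W_z=\sup\{(P_n-P)h:h\in\mathcal H_z,\ Ph^2\le r_z^2\}.$$

To bound $\mathbb EW_z$, write $N=nm_z$. Take supremum norm nets within this set of functions, at radii $\epsilon=2^{-i}N^{-\beta/2}$, $i\ge0$, stopping at the first radius that is at most $N^{-2/d}$. We apply the entropy bound and the maximal inequality.

- The coarsest net has log-cardinality at most $CN^{\beta d/4}\le CN^{1-\beta}=Cnr_z^2$, so it contributes at most $Cr_z^2$.
- The differences between successive approximations at radius $\epsilon$ have supremum norm at most $C\epsilon$ and $L_2(P)$ norm at most $C\sqrt{m_z}\,\epsilon$. Since $\epsilon^{-d/2}\le CN$, they contribute at most $Cm_z\epsilon^{1-d/4}N^{-1/2}$.
- The final remainder contributes at most $Cm_zN^{-2/d}$.

Summing gives $\mathbb EW_z\le Cr_z^2$ for $d\ne4$, and $\mathbb EW_z\le Cr_z^2\log n$ for $d=4$.

It follows that, with probability tending to one, $W_z\le Kr_z^2$ for all $z\in\mathcal Z$. For $d\ne4$, this is Chebyshev's inequality, since $\mathcal Z$ is fixed and $\operatorname{Var}W_z\le Cr_z^2/n=o(r_z^4)$. For $d=4$, it is Markov's inequality, since $|\mathcal Z|=o(\log n)$. Each $\mathcal H_z$ is closed under multiplication by numbers in $[0,1]$, so on this event
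$$(P_n-P)h\le Kr_z\max\{r_z,(Ph^2)^{1/2}\}\le K^2r_z^2+\tfrac12Ph^2\qquad(h\in\mathcal H_z,\ z\in\mathcal Z). \tag{B.8}$$

For the lower bound, let $D=\nabla\log(a_2/a_1)$. This is affine and, by (A1), not identically zero. Fix a cube in $B(0,1)$ on which $\|D\|\ge c$. Put
$$L=K^6,\qquad \ell=\begin{cases}K^{-4}n^{-1/(d+4)}&\text{if }d\le4,\\ n^{-1/d}&\text{if }d\ge5.\end{cases}$$
Divide the cube into subcubes with side of order $\sqrt\ell$. Fill at least half of each subcube with disjoint rectangular boxes that have side $\ell L^{1-d}$ in the direction of $D$ at the centre of the subcube, and all other sides $\ell L$. This is possible because $\ell L=o(\sqrt\ell)$. There are at least $c\ell^{-d}$ boxes, each of volume $\ell^d$.

Fix a non-zero smooth function with values in $[0,1]$ and support in $(0,1)^d$, and let $\vartheta_i$ be its affine copy on the $i$th box. Define
$$V=\sum_i|(P_n-P)\vartheta_i|,\qquad h_*=\ell^2\sum_i\operatorname{sign}\{(P_n-P)\vartheta_i\}\,\vartheta_i .$$
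The direction of $D$ varies by $O(\sqrt\ell)$ on a subcube, and $\ell L^{2d}\to0$. Therefore
$$|h_*''(x,\omega)|\le C\big\{L^{2d-2}\langle D(x),\omega\rangle^2+L^{-2}\big\}\mathbf 1_{B(0,1)}(x). \tag{B.9}$$

Since $n\ell^d\ge1$, the variable $Y=n(P_n-P)\vartheta_i$ satisfies $\mathbb EY^2\ge cn\ell^d$ and $\mathbb EY^4\le C(n\ell^d)^2$. Hölder's inequality gives $\mathbb E|Y|\ge c(n\ell^d)^{1/2}$, so $\mathbb EV\ge c(n\ell^d)^{-1/2}$. Changing one observation changes $V$ by at most $2/n$, so $\operatorname{Var}V\le2/n=o\{(\mathbb EV)^2\}$. Hence, with probability tending to one,
$$(P_n-P)h_*=\ell^2V\ge c\,\ell^2(n\ell^d)^{-1/2}. \tag{B.10}$$

For the rest of the proof we work on the event where (B.8), (B.10) and $P_n\|\cdot\|^2\le K$ all hold. It does not depend on $g$ or $\eta$, and its probability tends to one.

**Step (iv).** We show that, for suitable $\eta$,
$$S(B(z,1))+\int_{B(z,1)}q^2\,dP\le CK^2n^{-\beta}e^{-c\|z\|^2}\qquad(z\in\mathcal Z). \tag{B.11}$$
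Let $1\le s<s+\delta\le2$ with $\delta\ge\eta$. Choose a smooth $v$ with values in $[0,1]$, equal to one on $B(z,s)$, supported in $B(z,s+\delta)$, and with $\|v\|_\eta\le C/\delta$. Put
$$h=vq=\sum_kvw_k^0\,(e^{t_k}-1).$$
If $M\eta/\delta\le1$, then $h\in\mathcal H_z$. Indeed, $h$ is 1-Lipschitz by (B.1), all its kinks are downward, and $h''\le\Lambda$ elsewhere by (B.4).

Write $\lambda_*=\min_k\lambda_k$. Applying (B.3) to each term of $h$, and summing over $j$, gives
$$(P_n-P)h-P(vq^2)=\sum_jT_j(h)\ge\lambda_*\int v\,dS-\frac{M\eta}\delta S(B(z,s+\delta)).$$
Since $Ph^2\le P(vq^2)$, (B.8) now yields
$$E_z(s):=\lambda_*S(B(z,s))+\frac12\int_{B(z,s)}q^2\,dP\le K^2r_z^2+\frac{M\eta}\delta\,\lambda_*S(B(z,s+\delta)). \tag{B.12}$$

Suppose first that $d\ge2$. Take $\delta=1/\lceil\log n\rceil$ and require $M\eta/\delta\le e^{-1}$. Iterating (B.12) from $s=1$ to $s=2$, and using (3.3), we obtain
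$$E_z(1)\le2K^2r_z^2+\lambda_*K/n\le3K^2r_z^2 .$$
This proves (B.11).

Now suppose that $d=1$, so that $K$, $R$ and $M$ are constants. Choose $R_0\ge1$, depending only on $a$, so that all zeros of the functions $(a_k/a_j)'$, $j\ne k$, lie in $(-R_0,R_0)$. Put $I=[-R_0-2,R_0+2]$, and take $K$ large enough that $R\ge R_0+2$. For small $\eta$, Proposition 3, applied on each side of $I$, gives
$$S(B(0,R+4))\le H'S(I),$$
where $H'$ depends only on $a$ and $R$. So (B.12), with $s=\delta=1$, gives
$$E_z(1)\le K^2r_z^2+M\eta H'S(I).$$
Sum this over at most $C$ points $z$ whose unit balls cover $I$. If $\eta$ is a sufficiently small constant, the last term can be absorbed, and $S(I)\le CK^2n^{-\beta}$. The numbers $n^\beta r_z^2$ are positive and do not depend on $n$. A further reduction of the constant $\eta$ therefore gives $E_z(1)\le3K^2r_z^2$ for all $z\in\mathcal Z$, and (B.11) follows.

**Step (v).** Let
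$$\mathcal A=\{R-1\le\|x\|\le R\},\qquad\mathcal A^+=\{R-2\le\|x\|\le R+1\}.$$
Apply (B.6) to a cut-off function that equals one on $\mathcal A$ and is supported in $\mathcal A^+$. This gives
$$\nu_j(b\mathbf 1_{\mathcal A})\le S(\mathcal A^+)+M\eta S(B(0,R+1)).$$
Next apply (B.7) to a cut-off function that equals one on $B(0,R-1)$, is supported in $B(0,R)$, and has first and second derivatives bounded by $C$. Since $|\psi'|\le CR$ on $\mathcal A$, we find from (B.11) that
$$\nu_j\big(b\psi'^2\mathbf 1_{B(0,1)}\big)\le CR\,S(\mathcal A^+)+M\eta S(B(0,R+1))\le CK^2n^{-\beta}(e^{-cR^2}+M\eta).$$
This holds for all $j\ne k$, and $b\ge c$ on $B(0,1)$. For each $j$ we may write $D=\nabla\log(a_2/a_j)-\nabla\log(a_1/a_j)$. Summing over $j$ therefore gives
$$\nu\big(\langle D,\omega\rangle^2\mathbf 1_{B(0,1)}\big)\le CK^2n^{-\beta}(e^{-cR^2}+M\eta).$$
Choose $C_0$ so that $e^{-cR^2}\le K^{-12d}$, and require $M\eta\le K^{-12d}$. Then (B.9) and (B.11), with $L=K^6$, give
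$$\nu(h_*'')\le CK^{-10}n^{-\beta}. \tag{B.13}$$

On the other hand, $h_*$ is smooth, bounded by $\ell^2$ and supported in $B(0,1)$. By (3.2), (B.10), (B.11) and the Cauchy–Schwarz inequality,
$$\nu(h_*'')=(P_n-P)h_*-P(h_*q)\ge\ell^2\big\{c(n\ell^d)^{-1/2}-CKn^{-\beta/2}\big\}.$$
For $d\le4$ the right-hand side is $K^{-8}n^{-\beta}(cK^{2d}-CK)$, and for $d\ge5$ it is $n^{-\beta}(c-o(1))$. In either case it is at least $K^{-8}n^{-\beta}$ for large $K$ and $n$. This contradicts (B.13) when $K$ is large.

Thus no stationary point satisfies (B.1), provided $\eta$ meets the finitely many requirements above. When $d=1$, a small constant suffices. When $d\ge2$, we may take $\eta=K^{-12d}/(M\log n)$. Step (i) gives $\Delta_n\ge\eta^{d+2}/M$. Finally, $K$ and $M$ are constants if $d\ne4$, and powers of $\log n$ if $d=4$. $\square$

### Proof of Proposition 3

In this proof, constants may also depend on $x_0,x_1,x_2$. Take any two indices. For small $\eta_1$, we can name them $j$ and $k$ so that $u=\varphi_j-\varphi_k$ satisfies $u'\ge\alpha$ on $[x_0-1,x_2+1]$, for a constant $\alpha>0$. The function $\varphi_j$ has a kink $x_*\in(x_0-1,x_0)$, since otherwise $t_j'$ would increase by $\lambda_j>2\eta_1$ across that interval.

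Define a continuous function $\xi$ on $(-\infty,x_2]$ as follows. It vanishes to the left of $x_*$, and $\xi'(x_*+)=1$. To the right of $x_*$,
$$\xi''=-\alpha\xi'\ \text{ between the kinks of }\varphi_j,\qquad[\xi']=-\xi\,[\varphi_j']\ \text{ at those kinks}.$$
The jumps are non-negative, so $\xi\ge0$ and $\xi'(x)\ge e^{-\alpha(x-x_*)}\ge c$ on $(x_*,x_2]$. Each jump multiplies the running maximum of $\xi'$ by at most $1+C|[\varphi_j']|$. The total variation of $\varphi_j'$ on this interval is at most $C$, so $\xi,\xi'\le C$.

Put $\zeta=\xi e^u$. On $(x_*,x_2]$, away from the kinks of $\varphi_j$ and $\varphi_k$,
$$\zeta''=e^u\{(2u'-\alpha)\xi'+u'^2\xi\}\in[c,C].$$
At a kink of $\varphi_j$ that is not a kink of $\varphi_k$, we have $[\zeta']=e^u([\xi']+\xi[\varphi_j'])$. This is positive at $x_*$ and zero otherwise.

Let $\chi\ge0$ be smooth, equal to one on $(-\infty,x_1]$ and zero on $[x_2,\infty)$. By (3.1), the open segments under $\gamma_j$ contain no kinks of $\varphi_j$, and likewise for $k$. Regarding $\nu_j$ and $\nu_k$ as measures on $\mathbb R$, we deduce from (3.2) that
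$$T_j(\chi\xi)\le-c\,\nu_j([x_0,x_1])+C\nu_j([x_1,x_2]),$$
$$T_k(\chi\zeta)\ge c\,\nu_k([x_0,x_1])-C\nu_k([x_1,x_2]).$$
The left-hand sides are equal by (2.2). Summing over pairs of indices gives $S([x_0,x_1])\le HS([x_1,x_2])$. Reflecting the real line gives the other inequality. $\square$

### Proof of Theorem 4

For $k\ge2$, let $b_k=a_k/a_1$ and $\psi_k=\log b_k$, and for large $x$ put
$$G_k=\psi_k'+2\psi_k''/\psi_k' .$$
Each $\psi_k'$ is affine and not identically zero, so $G_2-G_3=\{\log(a_2/a_3)\}'+o(1)$ as $x\to\infty$. We can therefore fix $J=[x_0,x_0+5]$ such that $|G_2-G_3|\ge c$ on $J$, and no $(a_k/a_j)'$ with $j\ne k$ vanishes within distance one of $J$. Put $I=[x_0+2,x_0+3]$. Fix a smooth $\chi\ge0$ that equals one on $I$ and is supported in $[x_0+1,x_0+4]$.

Choose $R$ with $J\subset B(0,R)$, and suppose that a stationary $g$ satisfies (B.1). We now write $\approx$ for equality up to $C\eta S(J)$. Relations (B.6) and (B.7) hold in this sense for any fixed smooth $v$ supported in $[x_0+1,x_0+4]$, whatever its sign, because $v$ is a difference of two non-negative smooth functions supported in $J$.

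Take $j=1$ in (B.7), and apply (B.6) to $v''$. This gives
$$\nu_1\big(b_k\psi_k'(2v'+v\psi_k')\big)\approx0 .$$
With $v=\chi/(b_k\psi_k')$, it becomes $\nu_1(2\chi'-\chi G_k)\approx0$. Subtract the relations for $k=2$ and $k=3$. Since $G_2-G_3$ has constant sign on $J$, we obtain $\nu_1(\chi)\le C\eta S(J)$. By (B.6), the same bound holds for every $\nu_k(\chi)$. Together with Proposition 3, this yields
$$S(I)\le C\eta S(J)\le C\eta S(I).$$
For a sufficiently small constant $\eta$, it follows that $S(I)=0$.

But $g_1>0$ on $I$, and $x\ne y$ for $\gamma_1$-almost every $(y,x)$, because $y$ has a density while $x$ takes finitely many values. Hence $S(I)>0$, a contradiction. Step (i) now gives $\Delta_n\ge\eta^3/M$, and this bound depends only on $a$. $\square$
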